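# Locally Private Analysis for Multinomial Logit Models: How Much Covariates Can Improve Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label differential privacy (LabelDP), covariates are public, so each respondent's randomized response (RR) mechanism can be tailored to them. We determine how much Fisher information such tailoring can gain in the $k$-class multinomial logit model. We compare the best mechanism shared by all respondents with the best local $\varepsilon$-LabelDP protocol, which may be interactive, and take the worst case over designs and parameters. For the trace criterion, the supremum of the gain over $k$ is exactly $4\cosh^2(\varepsilon/4)$ when $\varepsilon\le 2\log(2+\sqrt3)$, and $8\tanh^2(\varepsilon/2)$ otherwise. Within Kiefer's family of criteria, D-optimality is a threshold. From the trace down to the determinant, one fixed mechanism is optimal up to an absolute constant, for all $k$, $\varepsilon$, designs and parameters. For every criterion beyond the determinant, including A- and E-optimality, the worst-case gain is of order $k$. The main tool is a spectral inequality showing that tailoring can produce a large gain in only a small fraction of directions.

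## 1. Introduction

**Motivation.** Zhang et al. (2025) choose an RR mechanism for a binary response model by maximizing the trace of the Fisher information, with the aim of letting covariates inform the choice. Under $\varepsilon$-LabelDP their optimum is Warner's (1965) mechanism, which depends on neither the covariates nor the parameter. They regard the trace as a convenient substitute for the determinant and the average variance, and propose extending the method to $k$ classes through $k$-ary RR.

With two classes, their pure-privacy mechanism cannot be improved without a trusted curator. With more classes there is room for improvement, since the covariates indicate which question is worth asking each respondent. We measure this room and find that its size depends sharply on the criterion.

**Literature review.** Three lines of work are closest to ours.

*Mechanisms for categorical data.* Kairouz et al. (2016) characterize extremal local mechanisms and show that RR is optimal for a binary input. Unary encodings come from Erlingsson et al. (2014) and Wang et al. (2017). Subset selection is minimax rate-optimal for distribution estimation (Wang et al., 2016; Ye & Barg, 2018). Our mechanisms are mixtures of unary encodings. Their guarantees compare them with the optimum at every parameter, which a minimax guarantee does not do.

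*Label differential privacy.* Ghazi et al. (2021) improve on $k$-ary RR using a prior computed from the covariates. Chua et al. (2026) show that a unary encoding which ignores covariates attains the worst-case rate for convex optimization, even against interactive protocols. This leaves open how much tailoring gains on a given regression problem.

*Efficiency and universality.* Barnes et al. (2020) bound the trace of the locally private Fisher information, and Duchi & Ruan (2024) study local minimax risk. Steinberger (2024) and Amorino & Gloter (2026) optimize the mechanism at a given parameter. Whether one mechanism can serve many tasks has been studied for decision problems (Ghosh et al., 2012; Brenner & Nissim, 2014; arXiv:2612.08562). We know of no earlier result giving the sharp trace constant, or a determinant guarantee independent of $k$, for regression designs.

**Our goals and contributions.** Our results concern the multinomial logit model and local protocols.

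- We find the exact worst-case gain under the trace criterion as $k\to\infty$. It rises from 4 to 8 with $\varepsilon$ and is an upper bound for every $k$ (Theorem 4.4).
- We construct a fixed mechanism on which any $\varepsilon$-LabelDP local protocol can gain more than $O(g\log^2 g)$ in at most an $O(1/g)$ fraction of directions (Theorem 4.6).
- We prove that the worst-case gain under Kiefer's criterion $\phi_\alpha$ is bounded by an absolute constant for $0\le\alpha\le1$, and is of order $k$ for every $\alpha<0$ (Theorem 4.7).
- We show that $k$-ary RR can lose a factor of at least $(k-1)/2$ in trace at every $\varepsilon$ (Proposition 5.1).

**Paper organization.** Section 2 fixes the privacy model. Section 3 defines the gain and our two mechanisms. Section 4 states the main results, Section 5 compares existing mechanisms, and Section 6 concludes. Proofs are in the appendix.

## 2. Preliminaries

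**LabelDP.** There are $n$ respondents, with public covariates $x_i\in\mathbb R^d$ and private labels $Y_i\in[k]$, where $k\ge2$.

**Definition 2.1** (Local protocol). A local protocol runs for a bounded number of rounds. In each round, one respondent is selected using public information and publishes a randomized function of that information and their own label. The protocol is $\varepsilon$-LabelDP if changing one label changes the probability of every set of transcripts by a factor of at most $e^\varepsilon$.

**RR mechanisms.** The simplest protocols collect one report from each respondent.

**Definition 2.2** (Randomizer). A randomizer $Q$ consists of probability densities $Q_1,\dots,Q_k$ for a report $Z$, one for each label. We write $Q\in\mathcal Q_\varepsilon$ if $Q_c\le e^\varepsilon Q_{c'}$ for all $c,c'$.

Throughout, $\varepsilon>0$ and
$$a=e^\varepsilon-1,\qquad \sigma^2=\frac{e^\varepsilon}{a^2},\qquad h(v)=\frac{v^2}{\sigma^2+v}.$$
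The function $h$ is increasing on $[0,\infty)$.

*Binary RR on $S\subset[k]$* reports $\mathbf 1\{Y\in S\}$, flipped with probability $1/(e^\varepsilon+1)$.

The *unary encoding* $U_q$, for $0<q<1$, reports $k$ independent bits. Bit $Y$ equals one with probability $r=qe^\varepsilon/(1+aq)$, and every other bit equals one with probability $q$. As a function of the label $c$, the probability of a report $z$ is proportional to $e^{\varepsilon z_c}$. Hence $U_q\in\mathcal Q_\varepsilon$.

## 3. Methodology

### 3.1. RR multinomial response models

The labels are independent, with
$$p_{ic}=\mathbb P(Y_i=c)=\frac{\exp(\beta_c^\top x_i)}{\sum_{c'}\exp(\beta_{c'}^\top x_i)},\qquad \beta_k=0 .$$
There are $N=(k-1)d$ parameters. The case $k=2$ is logistic regression.

For $Y\sim p$ and $f\in\mathbb R^k$, put $\bar f=\sum_cp_cf_c$ and
$$F_{Q,p}(f)=\operatorname{Var}\big(\mathbb E[f_Y\mid Z]\big)=\int\frac{\big\{\sum_cp_c(f_c-\bar f)Q_c\big\}^2}{\sum_cp_cQ_c}.\tag{1}$$
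This is a positive semidefinite quadratic form in $f$, unchanged when a constant is added to $f$. If the randomizer is drawn at random and the draw is reported, the forms are averaged. By Cauchy–Schwarz, every statistic $G=G(Z)$ with positive finite variance satisfies
$$F_{Q,p}(f)\ge \operatorname{Cov}(G,f_Y)^2/\operatorname{Var}(G).\tag{2}$$

For a direction $\theta=(\theta_1,\dots,\theta_{k-1})\in\mathbb R^N$, set $\theta_k=0$ and $f_i(\theta)=(\theta_c^\top x_i)_{c\in[k]}$. If respondent $i$ uses $Q^{(i)}$, the Fisher information matrix is given by
$$\theta^\top\mathbb I\,\theta=\sum_{i=1}^nF_{Q^{(i)},p_i}\big(f_i(\theta)\big).\tag{3}$$
We write $\mathbb I_Q$ when everyone uses $Q$, and $\mathbb I_{\mathcal P}$ for the information in the transcript of a protocol $\mathcal P$.

### 3.2. The covariate gain and two fixed mechanisms

Kiefer's (1974) criteria are
$$\phi_\alpha(\mathbb I)=\big(N^{-1}\operatorname{tr}\mathbb I^\alpha\big)^{1/\alpha},\qquad -\infty\le\alpha\le1,$$
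with $\phi_0=\det^{1/N}$ and $\phi_{-\infty}=\lambda_{\min}$. For $\alpha\le0$ they vanish on singular matrices. The values $\alpha=1,0,-1,-\infty$ give T-, D-, A- and E-optimality.

**Definition 3.1** (Covariate gain). Let
$$\Gamma_\alpha(k,\varepsilon)=\sup_{n,d,(x_i),\beta}\ \frac{\sup_{\mathcal P}\phi_\alpha(\mathbb I_{\mathcal P})}{\sup_{Q\in\mathcal Q_\varepsilon}\phi_\alpha(\mathbb I_Q)},$$
where the $x_i$ span $\mathbb R^d$ and $\mathcal P$ ranges over $\varepsilon$-LabelDP local protocols.

For $\alpha=1$, the denominator is the $k$-class version of the problem of Zhang et al. (2025), with an unrestricted report alphabet. Both inner suprema may use the design and the true $\beta$. Our lower bounds therefore hold even when the shared randomizer is tuned to the problem. Our upper bounds use the following untuned randomizers.

**Definition 3.2.** Let $\rho=\cosh(\varepsilon/2)$, and let $u\ge0$ satisfy $\cosh u=\max\{1,\rho-2/\rho\}$.

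(i) The *mirrored encoding* $Q^\star$ uses $U_q$ with $\operatorname{logit}q=-\varepsilon/2\pm u$, each sign having probability $1/2$.

(ii) The *multiscale encoding* $Q^\dagger$ uses $U_{1/(e^\varepsilon+1)}$ with probability $1/2$. For each $j\ge1$, it uses $U_{2^{-j}}$ with probability $1/\{2j(j+1)\}$.

Both belong to $\mathcal Q_\varepsilon$. Up to a constant, both have log-likelihood
$$\sum_i\log\sum_cp_{ic}(\beta)e^{\varepsilon Z_{ic}},$$
so reporting the sampled $q$ does not change the information. When $\varepsilon\le\varepsilon_0:=2\log(2+\sqrt3)\approx2.63$, we have $u=0$, and $Q^\star$ is basic RAPPOR (Erlingsson et al., 2014).

## 4. Theoretical results

We need only one condition on the design.

**Assumption 4.1.** The covariates span $\mathbb R^d$.

The next two lemmas are essentially known, and we prove them for completeness. For the first, see Barnes et al. (2020) and Liu et al. (2026). For the second, see Kairouz et al. (2016).

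**Lemma 4.2.** *For every $\varepsilon$-LabelDP local protocol and every $\beta$, the information at $\beta$ has the form (3) for some $Q^{(1)},\dots,Q^{(n)}\in\mathcal Q_\varepsilon$.*

**Lemma 4.3.** *Let $Q\in\mathcal Q_\varepsilon$, $S\subset[k]$ and $v=p(S)\{1-p(S)\}$. Then $F_{Q,p}(\mathbf 1_S)\le h(v)$, with equality for binary RR on $S$.*

Together they give $\Gamma_\alpha(2,\varepsilon)=1$ for every $\alpha$.

### 4.1. The exact gain for the trace

Define
$$\gamma(\varepsilon)=\begin{cases}4\cosh^2(\varepsilon/4),&\varepsilon\le\varepsilon_0,\\ 8\tanh^2(\varepsilon/2),&\varepsilon>\varepsilon_0.\end{cases}$$

**Theorem 4.4** (T-optimality). *For every design, every $\beta$ and every $\varepsilon$-LabelDP local protocol $\mathcal P$,*
$$\operatorname{tr}\mathbb I_{\mathcal P}\le\gamma(\varepsilon)\operatorname{tr}\mathbb I_{Q^\star}.$$
*Moreover, for a constant $C_\varepsilon$ depending only on $\varepsilon$,*
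$$\gamma(\varepsilon)-C_\varepsilon k^{-1/3}\le\Gamma_1(k,\varepsilon)\le\gamma(\varepsilon).$$

The extremal design has two kinds of respondent for each non-baseline class. The class is unlikely for one kind and nearly certain for the other. Below $\varepsilon_0$, one encoding is the best compromise between them. Above $\varepsilon_0$, it is better to randomize between two specialized encodings.

*Remark* 4.5. The trace guarantee extends to non-interactive $(\varepsilon,\delta)$-private randomizers. Every binary-input $(\varepsilon,\delta)$-private channel is a post-processing of the channel that discloses its input with probability $\delta$ and otherwise applies RR (Kairouz et al., 2015). The bound in Lemma 4.3 thus becomes $\delta v+(1-\delta)h(v)$. By (A.3) below, disclosing the label with probability $\delta$ and otherwise using $Q^\star$ retains a fraction at least $1/\gamma(\varepsilon)$ of the optimal trace. We do not claim sharpness for $\delta>0$.

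### 4.2. The spectrum of the gain and the threshold at D-optimality

The trace involves one class at a time, whereas the other criteria also depend on contrasts between large groups of classes. A tailored question can gain a factor of order $k$ on such a contrast, and different respondents can be asked about different contrasts. The next theorem shows that these gains still occupy few dimensions, whatever the design.

**Theorem 4.6** (Spectrum of the gain). *Under Assumption 4.1, $\mathbb I_{Q^\dagger}$ is positive definite. For every $\beta$ and every $\varepsilon$-LabelDP local protocol $\mathcal P$:*

*(i) $\mathbb I_{\mathcal P}\preceq 8k\,\mathbb I_{Q^\dagger}$.*

*(ii) For each integer $j\ge1$, at most $8N/2^j$ eigenvalues of $\mathbb I_{Q^\dagger}^{-1}\mathbb I_{\mathcal P}$ exceed $264\cdot2^jj^2$. The factor $j^2$ may be omitted when $2^j>e^\varepsilon$.*

Part (ii) bounds the geometric mean of the eigenvalues, and hence the gain in the determinant criterion. A regularized version handles all $\alpha\in[0,1]$ at once.

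**Theorem 4.7** (Threshold). *There is an absolute constant $C\le10^7$ such that the following hold for all $k\ge2$ and $\varepsilon>0$.*

*(i) Let $0\le\alpha\le1$. Under Assumption 4.1, every $\varepsilon$-LabelDP local protocol satisfies $\phi_\alpha(\mathbb I_{\mathcal P})\le C\phi_\alpha(\mathbb I_{Q^\dagger})$ at every $\beta$. In particular, $\Gamma_\alpha(k,\varepsilon)\le C$.*

*(ii) Let $-\infty\le\alpha<0$. Then $(k-1)/8\le\Gamma_\alpha(k,\varepsilon)\le8k$.*

Thus the trace and the determinant agree on the order of the worst-case value of covariates. The average variance gives a different answer, so the trace cannot stand in for it when there are many classes.

### 4.3. Inference with privacy

**Corollary 4.8.** *Fix $\beta$ and a design satisfying Assumption 4.1. Replicate the design $m$ times and privatize every label with $Q^\dagger$. As $m\to\infty$, the maximum likelihood estimator satisfies*
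$$\sqrt m(\widehat\beta-\beta)\Rightarrow\mathcal N(0,\mathbb I_{Q^\dagger}^{-1}),$$
*and Wald ellipsoids have asymptotically nominal coverage. For every $\varepsilon$-LabelDP local protocol on these $mn$ respondents, the ellipsoid $\{\theta:\theta^\top\mathbb I_{\mathcal P}\theta\le1\}$ has volume radius at least $C^{-1/2}$ times that of $\{\theta:m\,\theta^\top\mathbb I_{Q^\dagger}\theta\le1\}$.*

## 5. Comparison with existing mechanisms

Subset selection of size $s\in[k-1]$ reports an $s$-element set $S$ with probability proportional to $e^{\varepsilon\mathbf 1\{Y\in S\}}$. The case $s=1$ is $k$-ary RR. The usual minimax choice is $s\approx k/(e^\varepsilon+1)$.

**Proposition 5.1.** *Consider the intercept-only model with $p=(1-\eta,\frac{\eta}{k-1},\dots,\frac{\eta}{k-1})$. As $\eta\downarrow0$, the ratio of the optimal trace to the trace under subset selection of size $s$ has lower limit at least*
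$$\frac{(k-1)^2}{s(k-s)+k-2}\ \ge\ \frac{k-1}{s+1}.$$

The table evaluates this bound and Theorem 4.4 at $k=100$. Entries are worst-case factors lost in trace.

| $\varepsilon$ | $k$-ary RR | Subset selection, $s=\lceil k/(e^\varepsilon+1)\rceil$ | $Q^\star$ |
|---|---|---|---|
| 1 | $\ge49.7$ | $\ge4.7$ | $\le4.26$ |
| 2 | $\ge49.7$ | $\ge8.4$ | $\le5.09$ |
| 4 | $\ge49.7$ | $\ge33.3$ | $\le7.44$ |

A large improvement over $k$-ary RR is therefore not by itself evidence that tailoring is needed. In trace, all but a factor of 8 of any such improvement is available without covariates.

## 6. Conclusion

For local $\varepsilon$-LabelDP in the multinomial logit model, the worst-case value of tailoring and interaction is bounded in $k$ precisely for the Kiefer criteria with $\alpha\ge0$. For the trace, its supremum is $\gamma(\varepsilon)$.

The results have several limits. The constant in Theorem 4.7(i) is large and has not been optimized, and we do not know the sharp constant for the determinant. The proofs use the logit link. Fisher information describes local asymptotic accuracy, and our extremal designs use class probabilities near zero. Finally, mechanisms run by a trusted curator lie outside our comparison.

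## Appendix

We write $e_c$ for the $c$th standard basis vector of $\mathbb R^k$.

**Proof of Lemma 4.2.** Fix $\theta$, and let $s_i$ be the score of $Y_i$ in that direction. The score of the transcript is the conditional expectation of $\sum_is_i$.

The likelihood of any partial transcript factors over respondents. The labels therefore remain conditionally independent, and a message changes only its sender's posterior. Consider the martingales obtained by conditioning each $s_i$ on successive partial transcripts. They start at zero, and at most one moves in each round, so their terminal values are uncorrelated.

This gives (3), with $Q^{(i)}$ the conditional law of the transcript given $Y_i$. Averaging the privacy inequality over the other labels shows that $Q^{(i)}\in\mathcal Q_\varepsilon$. $\square$

**Proof of Lemma 4.3.** Put $P=p(S)$. The posterior odds of $S$ are within a factor $e^{\varepsilon}$ of the prior odds. Hence $\pi=\mathbb P(Y\in S\mid Z)$ lies between
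$$\pi_-=P-\frac{av}{1+a(1-P)}\quad\text{and}\quad\pi_+=P+\frac{av}{1+aP}.$$
Since $\mathbb E\pi=P$ and $\mathbb E[(\pi_+-\pi)(\pi-\pi_-)]\ge0$,
$$\operatorname{Var}\pi\le(\pi_+-P)(P-\pi_-)=\frac{a^2v^2}{1+a+a^2v}=h(v).$$
Under binary RR, $\pi$ takes only the values $\pi_\pm$, so equality holds. $\square$

**Proof of Theorem 4.4.** For $U_q$, put $\Delta=r-q$ and $\xi(q)=q(1-q)+r(1-r)$. From $r(1-q)=e^\varepsilon q(1-r)$ we get $\Delta=aq(1-r)$, and hence
$$\sigma^2\Delta^2=q(1-q)\,r(1-r).\tag{A.1}$$

**Step 1: a scalar optimization.** Write $\operatorname{logit}q=w-\varepsilon/2$ and $y=\cosh w$. Then $\operatorname{logit}r=w+\varepsilon/2$, so
$$\xi=\frac1{2+2\cosh(w-\varepsilon/2)}+\frac1{2+2\cosh(w+\varepsilon/2)}=\frac{1+\rho y}{(\rho+y)^2}.$$
The derivative in $y$ has the sign of $\rho^2-2-\rho y$. The maximum over $y\ge1$ is therefore at $y=\max\{1,\rho-2/\rho\}$. It equals $1/(1+\rho)$ for $\rho\le2$, and $\rho^2/\{4(\rho^2-1)\}$ otherwise. In both cases
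$$\max_q\xi(q)=2/\gamma(\varepsilon),\tag{A.2}$$
and both components of $Q^\star$ attain the maximum.

**Step 2: the upper bound.** Fix $p$ and $c$, and put $v=p_c(1-p_c)$. For one component of $Q^\star$, let $V_0=q(1-q)/\Delta^2$ and $V_1=r(1-r)/\Delta^2$. Then
$$\operatorname{Cov}(Z_c,\mathbf 1\{Y=c\})=\Delta v,\qquad \operatorname{Var}Z_c=\Delta^2\{v+(1-p_c)V_0+p_cV_1\}.$$
The other component replaces $(q,r)$ by $(1-r,1-q)$, which exchanges $V_0$ and $V_1$. Applying (2) to each and averaging gives
$$F_{Q^\star,p}(e_c)\ge\frac{v^2}2\cdot\frac{2v+V_0+V_1}{v^2+v\{V_0+V_1+(V_0-V_1)^2\}+V_0V_1}.$$
Here $V_0+V_1=\xi/\Delta^2$, and $V_0V_1=\sigma^2/\Delta^2$ by (A.1). Since $2qr\le q+r$, we also have
$$(V_0-V_1)^2=(1-q-r)^2/\Delta^2\le(1-\xi)/\Delta^2 .$$
Consequently,
$$F_{Q^\star,p}(e_c)\ge\frac{v^2}2\cdot\frac{2v\Delta^2+\xi}{v^2\Delta^2+v+\sigma^2}\ge\frac\xi2h(v)=\frac{h(v)}{\gamma(\varepsilon)}.\tag{A.3}$$
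By (3), $\operatorname{tr}\mathbb I=\sum_i\|x_i\|^2\sum_{c<k}F_{Q^{(i)},p_i}(e_c)$. Lemmas 4.2 and 4.3 now give the upper bound.

**Step 3: the lower bound.** Implied constants in this step depend only on $\varepsilon$. By enlarging $C_\varepsilon$, we may assume $k>8$. Put $\eta=k^{-1/3}$ and $v=\eta(1-\eta)$.

Take $n=d=2(k-1)$. The covariates are the standard basis vectors, indexed by pairs $(m,t)\in[k-1]\times\{\eta,1-\eta\}$. Choose $\beta$ so that respondent $(m,t)$ has probability $t$ on class $m$ and equal probabilities on the other classes. Giving this respondent binary RR on $\{m\}$ yields a total trace of at least $2(k-1)h(v)$.

Now let everyone use the same $Q\in\mathcal Q_\varepsilon$. By Lemma 4.3, each term with $c\ne m$ is at most $1/\{(k-1)^2\sigma^2\}$. These terms contribute at most $2/\sigma^2$ to the trace.

For the remaining terms, put
$$\bar Q=\frac1k\sum_cQ_c,\qquad L_m=\frac{Q_m}{\bar Q},\qquad L_m'=\frac{k-L_m}{k-1}.$$
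Both $L_m$ and $L'_m$ lie in $[e^{-\varepsilon},e^\varepsilon]$, and $L'_m=1+O(1/k)$. By (1), respondent $(m,t)$ has
$$F_{Q,p}(e_m)=v^2\int\bar Q\,\frac{(L_m-L_m')^2}{tL_m+(1-t)L_m'}.$$
The sum over the two values of $t$ is $v^2\{\int\bar Q\,\psi(L_m)+O(\eta)\}$, where
$$\psi(L)=(L-1)^2(1+1/L)=L^2-L-1+1/L.$$

Fix a report. The numbers $L_1,\dots,L_k$ have mean one, and their minimum equals $1/(1+aq)$ for some $q\in[0,1)$. If $q=0$, all of them equal one and $\psi(L_m)=0$. Otherwise privacy places them in the interval
$$\Big[\frac1{1+aq},\frac{e^\varepsilon}{1+aq}\Big]=\Big[\frac{1-r}{1-q},\frac rq\Big].$$
The mean-one distribution on these endpoints has weights $1-q$ and $q$. Convexity of $\psi$, followed by (A.1) and (A.2), gives
$$\frac1k\sum_m\psi(L_m)\le\frac{\Delta^2}{q(1-q)}+\frac{\Delta^2}{r(1-r)}=\frac{\xi(q)}{\sigma^2}\le\frac2{\gamma(\varepsilon)\sigma^2}.$$
Thus, uniformly in $Q$,
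$$\operatorname{tr}\mathbb I_Q\le kv^2\Big\{\frac2{\gamma(\varepsilon)\sigma^2}+O(\eta)\Big\}+\frac2{\sigma^2}.$$
Dividing $2(k-1)h(v)$ by this bound gives $\gamma(\varepsilon)-O\{\eta+1/(k\eta^2)\}=\gamma(\varepsilon)-O(k^{-1/3})$. $\square$

The next lemma concerns one respondent. It isolates the information that $Q^\dagger$ does not control directly and compares it with a diagonal form. For $g=2^j$ with $j\ge1$, let $\ell_g=j^2$ if $g\le e^\varepsilon$, and $\ell_g=1$ otherwise.

**Lemma A.1.** *Let $p$ have positive entries and let $Q\in\mathcal Q_\varepsilon$. Write $F=F_{Q,p}$, $F^\dagger=F_{Q^\dagger,p}$ and $W(f)=\sum_ch(p_c)(f_c-\bar f)^2$.*

*(a) The form of $U_{1/(e^\varepsilon+1)}$ is at least $W/4$. Also, $W\le8F^\dagger$ and $F\le8kF^\dagger$.*

*(b) If $g=2^j<k$, there are positive semidefinite forms $R$, $M$ and $D$, with $D$ diagonal, such that*
$$F\le168g\ell_gF^\dagger+3R,\qquad 0\le D-M\le8F^\dagger,$$
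$$R(e_c)\le4D(e_c),\qquad M(e_c)\le D(e_c)/g\qquad\text{for all }c.$$

**Proof.** (a) For $q=1/(e^\varepsilon+1)$ we have $r=1/2$. By (A.1), $q(1-q)/\Delta^2=4\sigma^2$ and $r(1-r)/\Delta^2=4\sigma^2+1$. For $G=\sum_cb_cZ_c$, conditioning on $Y$ gives
$$\operatorname{Cov}(G,f_Y)=\Delta\sum_cb_cp_c(f_c-\bar f),\qquad \operatorname{Var}G\le\Delta^2\sum_cb_c^2(4\sigma^2+2p_c).$$
Taking $b_c=p_c(f_c-\bar f)/(\sigma^2+p_c)$ in (2) gives the lower bound $W/4$. This encoding has weight $1/2$ in $Q^\dagger$, so $W\le8F^\dagger$.

Lemma 4.3 gives $F(e_c)\le h(p_c)$. By Cauchy–Schwarz, every $H\subset[k]$ therefore satisfies
$$F\big((f-\bar f)\mathbf 1_H\big)\le|H|\,W(f)\le8|H|F^\dagger(f).\tag{A.4}$$
Taking $H=[k]$ completes (a).

(b) Let $H$ consist of the $g$ most probable classes, and let $J$ be its complement. Put
$$P=p(J),\qquad \bar f_J=\frac1P\sum_{c\in J}p_cf_c,\qquad \kappa=P(\bar f_J-\bar f)=\operatorname{Cov}(\mathbf 1\{Y\in J\},f_Y).$$
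Decompose
$$f-\bar f=(f-\bar f)\mathbf 1_H+(\kappa/P)\mathbf 1_J+(f-\bar f_J)\mathbf 1_J,$$
and define $R(f)=F((f-\bar f_J)\mathbf 1_J)$. By (A.4) and $F(\mathbf 1_J)\le h(P)$,
$$F(f)\le3\Big\{8gF^\dagger(f)+\frac{\kappa^2}{\sigma^2+P}+R(f)\Big\}.\tag{A.5}$$
We bound the middle term in two cases.

**Case 1: $g>e^\varepsilon$.** Here $g\sigma^2\ge1$. Since $\kappa=-\sum_{c\in H}p_c(f_c-\bar f)$, Cauchy–Schwarz gives
$$\kappa^2\le(g\sigma^2+1)W(f)\le2g\sigma^2W(f).$$
The middle term is at most $16gF^\dagger(f)$.

**Case 2: $g\le e^\varepsilon$.** Use the component $U_q$ with $q=1/g$, and let $G$ indicate that all bits in $H$ are zero. Put $b=(1-q)^g\ge1/4$. Then $\mathbb E[G\mid Y]$ equals $b$ on $J$ and $b/(1+aq)$ on $H$. Hence
$$\operatorname{Cov}(G,f_Y)=\frac{baq}{1+aq}\,\kappa,\qquad \operatorname{Var}G\le\mathbb EG=\frac{b(1+aqP)}{1+aq}.$$
We have $g/a\le g/(g-1)\le2$ and $1/a\le\sigma^2$. By (2),
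$$F_{U_q,p}(f)\ge\frac{b\kappa^2}{(1+g/a)(g/a+P)}\ge\frac{\kappa^2}{12g(\sigma^2+P)}.$$
This component has weight at least $1/(4j^2)$, so the middle term is at most $48gj^2F^\dagger(f)$.

In both cases, (A.5) yields $F\le168g\ell_gF^\dagger+3R$.

Now set $w_c=h(p_c)$ for $c\in J$, and $w_c=\min_{c'\in H}h(p_{c'})$ for $c\in H$. Then $w_c\le h(p_c)$ and $\sum_cw_c\ge g\max_cw_c$. Define
$$D(f)=\sum_cw_cf_c^2,\qquad M(f)=\frac{(\sum_cw_cf_c)^2}{\sum_cw_c}.$$
It follows that $M(e_c)\le D(e_c)/g$, and that
$$0\le D(f)-M(f)=\min_{y\in\mathbb R}\sum_cw_c(f_c-y)^2\le W(f)\le8F^\dagger(f).$$
Finally, $R(e_c)=0$ for $c\in H$. For $c\in J$,
$$R(e_c)=F\big(e_c-(p_c/P)\mathbf 1_J\big)\le2h(p_c)+\frac{2p_c^2}{\sigma^2+P}\le4w_c.\qquad\square$$

We now sum over respondents. Write $\mathbf A=\mathbb I_{\mathcal P}$ and $\mathbf B=\mathbb I_{Q^\dagger}$. For $t>0$, put
$$\mathbf B_t=\mathbf B+tI,\qquad \nu=\nu(t)=\operatorname{tr}(\mathbf B\mathbf B_t^{-1}),$$
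and let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $\mathbf B_t^{-1}\mathbf A$.

**Lemma A.2.** *(a) For each $g=2^j$ with $j\ge1$, at most $8\nu/g$ of the $\mu_l$ exceed $264g\ell_g$.*

*(b) There is an integer $0\le m\le2\nu$ such that $\sum_{l>m}\mu_l\le720\nu$.*

**Proof.** Lemmas 4.2 and A.1(a) give $\mathbf A\preceq8k\mathbf B$. This proves (a) when $g\ge k$, and (b) with $m=0$ when $k=2$.

Suppose $g<k$. Apply Lemma A.1(b) to each respondent and sum as in (3). We obtain positive semidefinite matrices $\mathbf R,\mathbf M,\mathbf D$ with
$$\mathbf A\preceq168g\ell_g\mathbf B+3\mathbf R,\qquad 0\preceq\mathbf L:=\mathbf D-\mathbf M\preceq8\mathbf B.\tag{A.6}$$
Partition these matrices into $d\times d$ blocks indexed by classes. The matrix $\mathbf D$ is block diagonal, even though the sets $H$ vary between respondents. The $c$th diagonal block of $\mathbf R$ is $\sum_iR_i(e_c)x_ix_i^\top$, and similarly for $\mathbf M$ and $\mathbf D$. Therefore $\mathbf R_{cc}\preceq4\mathbf D_{cc}$ and $\mathbf M_{cc}\preceq\mathbf D_{cc}/g$.

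Put $\mathbf D_t=\mathbf D+8tI$ and $\nu'=\operatorname{tr}(\mathbf D\mathbf D_t^{-1})$. Only diagonal blocks contribute to a trace against $\mathbf D_t^{-1}$, so
$$\operatorname{tr}(\mathbf R\mathbf D_t^{-1})\le4\nu',\qquad \operatorname{tr}(\mathbf M\mathbf D_t^{-1})\le\nu'/g.$$
Since $\mathbf L\preceq\mathbf D$ and $\mathbf L\preceq8\mathbf B$,
$$\operatorname{tr}(\mathbf L\mathbf D_t^{-1})\le\operatorname{tr}\{\mathbf L(\mathbf L+8tI)^{-1}\}\le\nu.$$
Thus $\nu'\le\nu+\nu'/g$, which gives $\nu'\le2\nu$.

Let $V$ be spanned by the eigenvectors of $\mathbf D_t^{-1}\mathbf M$ with eigenvalue at most $1/2$. Its codimension is at most $4\nu/g$. As quadratic forms on $V$,
$$\mathbf D_t=\mathbf L+8tI+\mathbf M\le8\mathbf B_t+\mathbf D_t/2,$$
so $\mathbf D_t\le16\mathbf B_t$ there. By the min–max principle, the generalized eigenvalues of $(\mathbf R,\mathbf B_t)$ restricted to $V$ sum to at most
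$$16\operatorname{tr}(\mathbf R\mathbf D_t^{-1})\le128\nu.$$
Removing at most $4\nu/g$ further dimensions leaves a subspace on which $\mathbf R\le32g\mathbf B_t$. On this subspace, (A.6) gives $\mathbf A\le264g\ell_g\mathbf B_t$. The min–max principle proves (a).

For (b), take $g=2$ and let $m$ be the codimension of $V$. By (A.6), the generalized eigenvalues of $(\mathbf A,\mathbf B_t)$ on $V$ sum to at most $336\nu+3\cdot128\nu=720\nu$. Interlacing completes the proof. $\square$

**Proof of Theorem 4.6.** If $\theta^\top\mathbf B\theta=0$, Lemma A.1(a) shows that each vector $f_i(\theta)$ is constant. Its last coordinate is zero, so Assumption 4.1 gives $\theta=0$. Part (i) follows from Lemmas 4.2 and A.1(a). For part (ii), use $\nu(t)\le N$ in Lemma A.2(a) and let $t\downarrow0$. $\square$

**Proof of Theorem 4.7(i).** Put $K=10^6$ and $\tau_j=264\cdot2^jj^2$. We have $\tau_6\le K$, and $\tau_{j+1}\le3\tau_j$ for $j\ge6$. Hence every $\mu\ge0$ satisfies
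$$\log(1+\mu/K)\le\log2+(\log3)\,\#\{j\ge6:\mu>\tau_j\}.$$
Apply this to the $m$ largest eigenvalues in Lemma A.2(b), and apply $\log(1+x)\le x$ to the rest. Lemma A.2 gives
$$\sum_l\log(1+\mu_l/K)\le\Big\{\frac{720}K+2\log2+(\log3)\sum_{j\ge6}\frac8{2^j}\Big\}\nu\le2\nu.$$
Since $\mathbf A/K+tI\preceq\mathbf A/K+\mathbf B_t$, it follows that for every $t>0$,
$$\log\det\Big(I+\frac{\mathbf A}{Kt}\Big)\le\log\det\Big(I+\frac{\mathbf B}t\Big)+2\operatorname{tr}\{\mathbf B(\mathbf B+tI)^{-1}\}.\tag{A.7}$$
For $0<\alpha<1$ and $x\ge0$,
$$\alpha\int_0^\infty\log(1+x/t)\,t^{\alpha-1}dt=\int_0^\infty\frac x{x+t}\,t^{\alpha-1}dt=\frac{\pi x^\alpha}{\sin\pi\alpha}.$$
Integrating (A.7) against $t^{\alpha-1}dt$ gives $\operatorname{tr}(\mathbf A/K)^\alpha\le(1+2\alpha)\operatorname{tr}\mathbf B^\alpha$. Thus $\phi_\alpha(\mathbf A)\le e^2K\phi_\alpha(\mathbf B)$, and $e^2K<10^7$. The cases $\alpha=0$ and $\alpha=1$ follow by continuity. $\square$

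**Proof of Theorem 4.7(ii).** The upper bound follows from Theorem 4.6(i). For the lower bound, we build a design whose least informative directions are contrasts between two halves of the classes.

**Step 1: the design.** Let $m=\lfloor k/2\rfloor$, and let $\mathcal S$ be the family of $m$-element subsets of $[k-1]$. Each $S\in\mathcal S$ has its own stratum of respondents and its own pair of covariate coordinates. A respondent in stratum $S$ has $x=(1,z)$ in that pair and zeros elsewhere. In that pair, set $\beta_c=(0,\mathbf 1\{c\in S\})$.

The label distribution is then uniform within $S$ and within $S^c$. The quantity $v(z)=p(S)\{1-p(S)\}$ is the same in all strata and decays exponentially in $|z|$.

Fix $z_0>0$ and a positive integer $L$. Each stratum has one respondent at each of $z=\pm z_0$, and $L^3$ respondents at each of $z=\pm L,\pm(L+1)$. Information matrices are block diagonal over strata. Within stratum $S$, define
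$$V_S=\{\theta:\theta_c=\mathbf 1\{c\in S\}\,b\text{ for some }b\in\mathbb R^2\},\qquad \mathbf G_L=\frac1m\sum_iv(z_i)^2x_ix_i^\top.$$
As $L\to\infty$, the $2\times2$ matrix $\mathbf G_L$ converges to the positive definite matrix $\mathbf G$ contributed by $z=\pm z_0$.

**Step 2: a shared randomizer.** We average over partitions, as in standard local privacy lower bounds (Duchi et al., 2018). Given $Q\in\mathcal Q_\varepsilon$, put $Q_{\min}=\min_cQ_c$ and write $Q_c=Q_{\min}(1+ay_c)$ with $0\le y_c\le1$. Since $e^\varepsilon y_c\le1+ay_c$, we have $\int Q_{\min}y_c\le e^{-\varepsilon}$.

Let $y_S$ denote the average of $y_c$ over $S$, and set
$$\chi_S=a^2\int Q_{\min}(y_S-y_{S^c})^2.$$
By (1), $F_{Q,p_i}(\mathbf 1_S)\le v(z_i)^2\chi_S$ in stratum $S$. The compression of $\mathbb I_Q$ to $V_S$ is therefore at most $\chi_S\mathbf G_L$.

For a uniformly random $m$-element subset $S$ of $[k]$, the variance formula for sampling without replacement gives
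$$\mathbb E(y_S-y_{S^c})^2=\frac k{m(k-m)}\cdot\frac{\sum_c(y_c-y_{[k]})^2}{k-1}\le\frac4{k-1}\cdot\frac1k\sum_cy_c.$$
Here we used $m(k-m)\ge(k^2-1)/4$ and $(\sum_cy_c)^2\ge\sum_cy_c^2$. Thus $\mathbb E\chi_S\le4/\{(k-1)\sigma^2\}$. Since $\mathbb P(k\notin S)\ge1/2$, the average of $\chi_S$ over $\mathcal S$ is at most
$$\bar\chi=\frac8{(k-1)\sigma^2}.$$
We may assume that $\mathbb I_Q$ is nonsingular, since otherwise $\phi_\alpha(\mathbb I_Q)=0$. For finite $\alpha<0$, interlacing and Jensen's inequality give
$$\operatorname{tr}\mathbb I_Q^\alpha\ge|\mathcal S|\,\bar\chi^\alpha\operatorname{tr}\mathbf G_L^\alpha,\qquad \lambda_{\min}(\mathbb I_Q)\le\bar\chi\,\lambda_{\min}(\mathbf G_L).\tag{A.8}$$

**Step 3: tailored randomizers.** In stratum $S$, use binary RR on $S$ at $z=\pm z_0$, and use $U_{1/(e^\varepsilon+1)}$ elsewhere. The first two respondents contribute a matrix $\mathbf A_S$ that does not depend on $L$. By Lemma 4.3, its compression to $V_S$ is at least $\mathbf G/(\sigma^2+v_0)$, where $v_0=\max\{v(z_0),v(-z_0)\}$.

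At $z=L$ and $z=L+1$, every class in $S$ has probability at least $1/k$. The sum of $xx^\top$ over these two points has determinant one and trace at most $7L^2$, so it is at least $I/(7L^2)$. The same statements hold for $S^c$ at the two negative points. By Lemma A.1(a), the respondents at these four points contribute at least
$$\frac{L\,h(1/k)}{28}\Big\{\sum_{c\in S}\|\theta_c-\theta_S\|^2+\sum_{c\notin S}\|\theta_c-\theta_{S^c}\|^2\Big\},$$
where $\theta_S$ and $\theta_{S^c}$ are averages. Because $\theta_k=0$, the kernel of this form is exactly $V_S$.

The information in the stratum is thus at least $\mathbf A_S+c_0L\,\Pi_S$, where $c_0>0$ does not depend on $L$ and $\Pi_S$ projects onto $V_S^\perp$. As $L\to\infty$, two eigenvalues of this matrix converge to those of the compression of $\mathbf A_S$ to $V_S$, and the others diverge. Hence
$$\limsup_L\operatorname{tr}\mathbb I_{\mathcal P}^\alpha\le|\mathcal S|(\sigma^2+v_0)^{-\alpha}\operatorname{tr}\mathbf G^\alpha,\qquad \liminf_L\lambda_{\min}(\mathbb I_{\mathcal P})\ge\frac{\lambda_{\min}(\mathbf G)}{\sigma^2+v_0}.$$
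The bounds (A.8) are uniform in $Q$. Comparing them with the last display gives, for all $-\infty\le\alpha<0$,
$$\Gamma_\alpha(k,\varepsilon)\ge\frac1{\bar\chi(\sigma^2+v_0)}=\frac{k-1}8\cdot\frac{\sigma^2}{\sigma^2+v_0}.$$
Letting $z_0\to\infty$ completes the proof. $\square$

**Proof of Corollary 4.8.** We use Birch's (1964) theorem for i.i.d. observations with finitely many values. Suppose the cell probabilities are positive and continuously differentiable, the information is nonsingular, and the parametrization has an inverse that is continuous at the true law. Then the maximum likelihood estimator is asymptotically normal, with covariance equal to the inverse information.

Treat the $nk$ bits from one replicate as one observation. Positivity and smoothness are immediate, and Theorem 4.6 gives nonsingularity. Each $\mathbb EZ_{ic}$ is a strictly increasing affine function of $p_{ic}$, and $\log(p_{ic}/p_{ik})=\beta_c^\top x_i$. Under Assumption 4.1, the law therefore determines $\beta$ continuously.

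Birch's theorem gives the normal limit, and Slutsky's lemma gives the coverage. The volume comparison is Theorem 4.7(i) with $\alpha=0$, applied to the replicated design. $\square$

**Proof of Proposition 5.1.** It suffices to consider one respondent. Binary RR on $\{1\}$ gives a trace of at least $h(\eta(1-\eta))\sim\eta^2/\sigma^2$.

Let $Q$ be subset selection. By Lemma 4.3, each of the $k-2$ classes with $1<c<k$ contributes at most $\eta^2/\{(k-1)^2\sigma^2\}$. By symmetry, the posterior probability of class 1 depends only on whether the reported set contains 1. Given $Y=1$ and given $Y\ne1$, this event has respective probabilities
$$r_1=\frac{se^\varepsilon}{se^\varepsilon+k-s},\qquad r_0=\frac{s-r_1}{k-1}.$$
By (1), as $\eta\downarrow0$,
$$\frac{F_{Q,p}(e_1)}{\eta^2}\longrightarrow\frac{(r_1-r_0)^2}{r_1(1-r_1)}=\frac{s(k-s)}{(k-1)^2\sigma^2}.$$
Adding the contributions gives the stated ratio. The final inequality follows from $s(k-s)+k-2\le(s+1)(k-1)$. $\square$
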